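\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,array}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defe}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Impact of Finite Domains on Conditional Independence: A Gaussian Structure with No Discrete Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional independence (CI) is mostly studied for two kinds of data: discrete variables with finitely many values, and Gaussian vectors with a nonsingular covariance matrix. Some discrete CI structures are not Gaussian. The converse question, which goes back to Studen\'y, is whether every Gaussian CI structure is also the structure of a discrete distribution. In this paper, we show that the answer is no. Our method comes from the analysis of privacy leakage on correlated data, where a worst-case likelihood ratio is followed while an adversary's knowledge changes by one variable at a time. We use it to prove a leakage inequality that holds on all finite domains, whatever their sizes. The inequality yields an inference rule on seven variables that is valid for every discrete distribution and fails for an explicit Gaussian vector. Against strictly positive discrete distributions, five variables suffice. We also prove that every Gaussian vector has a Gaussian extension whose CI statements, when imposed on discrete data, make the original variables mutually independent.
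\end{abstract}

\begin{IEEEkeywords}
conditional independence, Gaussian model, discrete representation, privacy leakage.
\end{IEEEkeywords}

\section{Introduction}
\label{Sec:intro}

Conditional independence (CI) underlies graphical models, causal inference and the theory of sufficient statistics \cite{Dawid,Pearl}. The \emph{CI structure} of a random vector is the list of all CI statements that it satisfies. Which lists can occur, and hence which inference rules are sound, depends on the class of distributions. The two standard classes are the \emph{discrete} distributions, in which every variable has finitely many values, and the \emph{regular Gaussian} distributions, whose covariance matrices are nonsingular \cite{StudenyBook}.

Discrete data can do things that Gaussian data cannot. For instance, two fair bits and their parity are pairwise independent without being mutually independent. In the other direction, one might expect discrete data to be able to imitate any Gaussian structure. A Gaussian structure on $n$ variables is determined by $\binom n2$ correlations, whereas a discrete distribution may use arbitrarily large domains. This leads to the following question, which goes back to the open problems in Studen\'y's monograph \cite[Ch.~9]{StudenyBook}.

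\smallskip
\noindent\emph{Is the CI structure of every regular Gaussian vector also the CI structure of a discrete random vector?}
\smallskip

The next example shows where a difference can arise.

Example 1 \textit{Let $S$ be a secret and let $U,V,Y,W$ be four other variables. Suppose that
\begin{gather*}
S\ci V,\qquad S\ci U\mid W,\qquad S\ci W\mid UV,\\
U\ci Y\mid SV,\qquad S\ci V\mid UY .
\end{gather*}
We ask whether $W$ can reveal anything about $S$.
\begin{enumerate}
\item Case 1 (Gaussian Data): It can. Let $S,V,N_1,N_2,N_3$ be independent standard Gaussians, and put
\begin{equation}\label{Eq:five}
\begin{gathered}
U=2V+S+\sqrt2N_1,\qquad Y=V-S+N_2,\\
W=U-V+N_3 .
\end{gathered}
\end{equation}
Observing $U$ correlates $S$ and $V$ negatively, observing $Y$ correlates them positively, and the two effects cancel. All five statements hold, and $\Cov(S,W)=1$.
\item Case 2 (Strictly Positive Discrete Data): It cannot. Given two candidate secrets, some value of $U$ is the most favorable to the first one. We will show that the existence of this extreme value forces $S\ci W$.
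\item Case 3 (Discrete Data with Zeros): It can. Let $S=U=W$ be a fair bit, and let $V$ and $Y$ be constant.
\end{enumerate}}

Thus a negative answer needs two ingredients. One is the extremal argument of Case 2. The other is a way to exclude Case 3 by further CI statements that Gaussian data can still satisfy.

The established tools point toward a positive answer. Structures defined by undirected or acyclic directed graphs occur in both classes \cite{GeigerPearl,Meek,LM}. Moreover, every linear inequality between conditional mutual informations of disjoint sets of variables that holds for all discrete distributions also holds for regular Gaussians \cite{Chan}. No rule derived from such inequalities can therefore separate the classes in the required direction. To the best of our knowledge, the question has remained open.

We replace mutual information by a worst-case quantity. Li, Ren, Yang and Yang \cite{LRYY} measure the privacy leakage of correlated data by the largest log-likelihood ratio between two values of a secret. They arrange adversaries in a hierarchy according to the variables they know, follow the leakage along paths in which the knowledge changes by one variable, and observe that correlations of opposite signs can cancel. A CI statement says exactly that one such leakage is zero, so the same approach applies to CI structures. Our contributions are as follows.

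\begin{enumerate}
\item We prove a leakage inequality for discrete data whose constants do not depend on the domain sizes (Theorem~\ref{TH:leak}). It gives a CI inference rule on seven variables that needs no positivity assumption (Corollary~\ref{Cor:rule}).
\item We construct a regular Gaussian vector on seven variables that violates this rule, which answers the question negatively. The five-variable vector of Example 1 has no strictly positive discrete representation (Theorem~\ref{TH:main}).
\item We show that any Gaussian dependence can be obstructed in this way. Every regular Gaussian vector has a regular Gaussian extension such that, in all discrete distributions obeying the CI statements of the extension, the original variables are mutually independent (Theorem~\ref{TH:extension}).
\end{enumerate}

Section~\ref{Sec:related} reviews earlier work, and Section~\ref{Sec:prelim} fixes the notation. Section~\ref{Sec:leak} expresses CI through leakage. Sections~\ref{Sec:discrete} and~\ref{Sec:gauss} treat discrete and Gaussian data. Section~\ref{Sec:numerical} contains the exact arithmetic for the counterexample, and Section~\ref{Sec:conclusion} concludes.

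\section{Related Work}
\label{Sec:related}

\subsection{Discrete and Gaussian CI Structures}

The discrete structures on four variables were determined by Mat\'u\v s and Studen\'y \cite{MS,Matus}, and the regular Gaussian ones by Ln\v eni\v cka and Mat\'u\v s \cite{LM}. For an unbounded number of variables, neither class has a finite complete set of rules \cite{Studeny92,Sullivant}. The discrete implication problem is undecidable \cite{CTLi,KY}. The Gaussian problem concerns minors of positive definite matrices and has been studied by algebraic methods \cite{BDKS,Boege}.

Kaced and Romashchenko \cite{KR} found conditional information inequalities that hold for discrete distributions but fail for limits of their entropy vectors. Our rule is also unstable under such limits. The additional feature needed here is that the violation is attained by a regular Gaussian vector.

A CI statement also constrains the support of a distribution. This constraint is an embedded multivalued dependency \cite{Fagin}, and Studen\'y \cite{Studeny92} observed that these dependencies and probabilistic CI obey different rules. Lemma~\ref{Lem:support} below exploits that difference. It is similar in spirit to the Kochen--Specker configurations \cite{KS}, in which orthogonality relations force a logical relation between two vectors that are not orthogonal.

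\subsection{Leakage and Prior Knowledge}

Differential privacy \cite{DMNS} bounds a worst-case likelihood ratio. Pufferfish privacy \cite{KM}, Bayesian differential privacy \cite{YSN} and inferential privacy \cite{GK} apply this measure to correlated data. Li et al.\ \cite{LRYY} analyze it across all knowledge sets, for discrete and for Gaussian data, when a linear query is released with Laplace noise. They do not consider the representation of CI structures. We borrow their measure and their use of paths through knowledge sets, but we prove all the inequalities that we need. The fact that averaging cannot enlarge the range of a likelihood ratio is classical; see Birkhoff \cite{Birkhoff} for a quantitative form.

\section{Preliminaries}
\label{Sec:prelim}

\subsection{Notations}

Capital letters denote variables or sets of variables, and juxtaposition denotes union. Lower-case letters denote their values, and $p$ denotes probability mass. A value $a$ is \textbf{possible} if $p(a)>0$. Values of a single variable that are not possible are discarded. A discrete vector is \textbf{strictly positive} if every combination of values of its variables is possible. Throughout, \emph{discrete} means finite-valued, as in \cite{StudenyBook}.

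\begin{defe}\label{Def:model}
(Models and Representations) \emph{The CI structure of a random vector $\xi$ is the set of statements $A\ci D\mid C$ that it satisfies, where $A,D,C$ are disjoint sets of its coordinates. A discrete vector with the same index set is a discrete model of $\xi$ if it satisfies all these statements. It is a discrete representation of $\xi$ if it satisfies these statements and no others.}
\end{defe}

We use the standard contraction rule, which holds for all distributions:
\begin{equation}\label{Eq:contraction}
A\ci Z\mid C\ \text{ and }\ A\ci D\mid CZ\ \Longrightarrow\ A\ci DZ\mid C .
\end{equation}

\subsection{Gaussian Conditional Independence}

\begin{lem}\label{Lem:witness}
\emph{Let $A,D,C$ be jointly Gaussian, with $D$ a single variable. Let $R$ be a linear combination of $D$ and the variables of $C$ in which $D$ has a nonzero coefficient. If $R$ is uncorrelated with every variable of $A$ and $C$, then $A\ci D\mid C$.}
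\end{lem}

\begin{proof}
The variable $R$ is independent of $(A,C)$, and $D$ is a function of $(R,C)$.
\end{proof}

We call $R$ a \textbf{witness} for the statement.

\section{Conditional Independence as Zero Leakage}
\label{Sec:leak}

All variables in this section and the next are discrete. Subsection~\ref{Sub:def} defines leakage, and Subsection~\ref{Sub:edges} describes what happens when a variable is added to or removed from the adversary's knowledge.

\subsection{Leakage}
\label{Sub:def}

The following is the leakage of \cite[Definition~2]{LRYY}, with a set of variables in place of the output of a mechanism.

\begin{defe}\label{Def:leak}
(Leakage) \emph{The leakage of $A$ through $D$ to an adversary who knows $C$ is
\begin{equation*}
l(A\to D\mid C)=\max\ \log\frac{p(d\mid a,c)}{p(d\mid a',c)}\ \in[0,\infty],
\end{equation*}
where the maximum is over all $a,a',c,d$ such that $(a,c,d)$ and $(a',c)$ are possible.}
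\end{defe}

We say that $(A,D\mid C)$ \textbf{glues} if $(a,c,d)$ is possible whenever $(a,c)$ and $(c,d)$ are possible. This property is symmetric in $A$ and $D$, and it passes to subsets of $A$ and of $D$.

\begin{lem}\label{Lem:basic}
\emph{Let $l=l(A\to D\mid C)$.
\begin{enumerate}
\item $l=0$ if and only if $A\ci D\mid C$.
\item If $l<\infty$, then $(A,D\mid C)$ glues.
\item $|\log p(d\mid a,c)-\log p(d\mid c)|\le l$ for every possible $(a,c,d)$.
\end{enumerate}}
\end{lem}

\begin{proof}
We have $l=0$ exactly when $p(\cdot\mid a,c)$ does not depend on $a$, which proves 1). For 2), let $(a,c)$ and $(c,d)$ be possible. Some $a'$ has $p(a',c,d)>0$, and then $p(d\mid a,c)\ge e^{-l}p(d\mid a',c)>0$. For 3), note that $p(d\mid c)$ is an average of numbers $p(d\mid a',c)$, each within a factor $e^{l}$ of $p(d\mid a,c)$.
\end{proof}

\subsection{Changing the Knowledge Set}
\label{Sub:edges}

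Let $S$ be the secret. A set $C$ of other variables is \textbf{non-excluding} if $p(s,c)>0$ for every $s$ and every possible $c$. Subsets of a non-excluding set are non-excluding. Fix two values $s,s'$ of $S$. For a possible value $c$ of a non-excluding set, define the \textbf{evidence}
\begin{equation*}
\Lambda(c)=\log\frac{p(c\mid s)}{p(c\mid s')} .
\end{equation*}
It is finite, and it is zero when $C$ is empty. As with $p$, the letters in the argument indicate which variables are meant.

\begin{lem}\label{Lem:edge}
\emph{Let $D$ and $C$ be disjoint, and let $DC$ be non-excluding. For every possible $(d,c)$,
\begin{equation}\label{Eq:add}
|\Lambda(d,c)-\Lambda(c)|\le l(S\to D\mid C).
\end{equation}
For every possible $c$,
\begin{equation}\label{Eq:remove}
\min_d\Lambda(d,c)\le\Lambda(c)\le\max_d\Lambda(d,c),
\end{equation}
where $d$ ranges over the values for which $(d,c)$ is possible.}
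\end{lem}

\begin{proof}
The difference in Eq.\;(\ref{Eq:add}) equals $\log p(d\mid s,c)-\log p(d\mid s',c)$. Eq.\;(\ref{Eq:remove}) follows from
$e^{\Lambda(c)}=\sum_d p(d\mid s',c)\,e^{\Lambda(d,c)}$.
\end{proof}

\section{A Leakage Inequality for Discrete Data}
\label{Sec:discrete}

We consider seven variables $S,U,V,Y,W,B,K$ and the ten statements in Table~\ref{Tab:statements}. The first five are those of Example 1. Subsection~\ref{Sub:support} shows how the last five control the support. Subsection~\ref{Sub:ineq} gives the inequality and the resulting rule.

\begin{table}[!t]
\centering
\caption{The Ten Statements and Their Leakages}
\label{Tab:statements}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|l|}
\hline
label & statement & leakage\\\hline\hline
C1 & $S\ci V$ & $\varepsilon_1=l(S\to V)$\\\hline
C2 & $S\ci U\mid W$ & $\varepsilon_2=l(S\to U\mid W)$\\\hline
C3 & $S\ci W\mid UV$ & $\varepsilon_3=l(S\to W\mid UV)$\\\hline
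C4 & $U\ci Y\mid SV$ & $\varepsilon_4=l(U\to Y\mid SV)$\\\hline
C5 & $S\ci V\mid UY$ & $\varepsilon_5=l(S\to V\mid UY)$\\\hline\hline
C6 & $Y\ci B$ & $\varepsilon_6=l(Y\to B)$\\\hline
C7 & $W\ci B$ & $\varepsilon_7=l(W\to B)$\\\hline
C8 & $SUV\ci K\mid B$ & $\varepsilon_8=l(SUV\to K\mid B)$\\\hline
C9 & $SV\ci Y\mid K$ & $\varepsilon_9=l(SV\to Y\mid K)$\\\hline
C10 & $W\ci U\mid K$ & $\varepsilon_{10}=l(W\to U\mid K)$\\\hline
\end{tabular}
\end{table}

\subsection{Control of the Support}
\label{Sub:support}

\begin{lem}\label{Lem:support}
\emph{Suppose that $(A,B\mid\emptyset)$, $(D,K\mid B)$ and $(A,D\mid K)$ glue. Then $(a,d)$ is possible for every possible $a$ and every possible $d$.}
\end{lem}

\begin{proof}
Choose $b$ such that $(d,b)$ is possible. By the first assumption, $(a,b)$ is possible. Choose $k$ such that $(a,b,k)$ is possible. Since $(d,b)$ and $(b,k)$ are possible, the second assumption shows that $(d,b,k)$ is possible. Now $(a,k)$ and $(d,k)$ are possible, so the third assumption shows that $(a,d,k)$ is possible.
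\end{proof}

The three CI statements behind Lemma~\ref{Lem:support} give $(A,D)$ a product support. As Section~\ref{Sec:gauss} shows, they do not make $A$ and $D$ independent. This allows us to remove zeros and still keep the correlations of Example 1.

\begin{lem}\label{Lem:common}
\emph{Suppose that $\varepsilon_1,\dots,\varepsilon_{10}$ are finite. Then:
\begin{enumerate}
\item every pair $(u,w)$ is possible;
\item if $(u,v)$ is possible, then $(s,u,v,y)$ is possible for all $s$ and $y$;
\item if $(u,v,w)$ is possible, then $(s,u,v,w)$ is possible for all $s$.
\end{enumerate}
In particular, $UVY$ and $UVW$ are non-excluding.}
\end{lem}

\begin{proof}
See Appendix~\ref{App:common}.
\end{proof}

\subsection{The Inequality and the Inference Rule}
\label{Sub:ineq}

\begin{thm}\label{TH:leak}
\emph{Let $S,U,V,Y,W$ be discrete. Assume that either
\begin{enumerate}
\item[(a)] their joint distribution is strictly positive, or
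\item[(b)] they are jointly distributed with discrete variables $B,K$ for which $\varepsilon_6,\dots,\varepsilon_{10}$ are finite.
\end{enumerate}
Then
\begin{equation}\label{Eq:main}
l(S\to W)\le\varepsilon_1+\varepsilon_2+\varepsilon_3+2\varepsilon_4+2\varepsilon_5 .
\end{equation}}
\end{thm}

\begin{proof}
See Appendix~\ref{App:leak}.
\end{proof}

The proof follows the evidence along the path of knowledge sets
\begin{equation*}
UY\to UVY\to UV\to UVW\to UW\to W .
\end{equation*}
It starts from a value $u^*$ that maximizes $\Lambda(u,y)$ for a fixed $y$. When all the leakages vanish, C1, C4 and C5 show that $\Lambda(u^*,v)\ge0$ for every $v$ compatible with $u^*$. Statements C3 and C2 then give $\Lambda(w)\ge0$ for every $w$. An observation that never counts against $s$ carries no evidence at all. The choice of $u^*$ is the step that has no Gaussian counterpart.

\begin{cor}\label{Cor:rule}
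\emph{Every discrete distribution that satisfies C1--C10 satisfies $S\ci W$. Every strictly positive discrete distribution that satisfies C1--C5 satisfies $S\ci W$.}
\end{cor}

\begin{proof}
Combine Theorem~\ref{TH:leak} with part 1) of Lemma~\ref{Lem:basic}.
\end{proof}

\section{Gaussian Structures without Discrete Representations}
\label{Sec:gauss}

Subsection~\ref{Sub:example} gives a Gaussian vector that violates Corollary~\ref{Cor:rule}. Subsection~\ref{Sub:extension} attaches this vector to arbitrary Gaussian data.

\subsection{The Counterexample}
\label{Sub:example}

Let $S,V,N_U,N_B,N_K,N_Y,N_W$ be independent centered Gaussians with respective variances
\begin{equation*}
1,\quad 1,\quad 32020,\quad 2,\quad 4,\quad 2,\quad 5528.79 .
\end{equation*}
All decimals in this paper are exact. Define
\begin{equation}\label{Eq:seven}
\begin{aligned}
U&=1601V+S+N_U,\\
B&=V-S+N_B,\\
K&=V-S+N_B+N_K,\\
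Y&=V-S-N_B+2N_K+N_Y,\\
W&=19V+S+N_U-9N_B+78.05N_K+N_W .
\end{aligned}
\end{equation}
The variables $S,U,V,Y,W$ have the same form as in Example 1: $Y$ is a noisy observation of $(S,V)$, and $W$ is a noisy observation of $(U,V)$. The large coefficient of $V$ in $U$ lets C2 hold with only a weak correlation between $U$ and $W$. This leaves enough noise in $W$ to arrange C7 and C10.

\begin{thm}\label{TH:main}
\emph{(1) The vector $(S,U,V,Y,W,B,K)$ of Eq.\;(\ref{Eq:seven}) is a regular Gaussian vector with no discrete representation. (2) The vector $(S,U,V,Y,W)$ of Eq.\;(\ref{Eq:five}) is a regular Gaussian vector with no strictly positive discrete representation.}
\end{thm}

\begin{proof}
(1) In the order $S,V,U,B,K,Y,W$, each variable contains a new independent term of positive variance. Hence the covariance matrix is nonsingular. Section~\ref{Sec:numerical} lists this matrix and a witness for each of C1--C10, so all ten statements hold by Lemma~\ref{Lem:witness}. By Corollary~\ref{Cor:rule}, every discrete model satisfies $S\ci W$. The Gaussian vector does not, because $\Cov(S,W)=1$.

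(2) Regularity follows in the same way. The witnesses for C1--C5 are, in order,
\begin{gather*}
V,\qquad U-W=V-N_3,\qquad W-U+V=N_3,\\
Y-V+S=N_2,\qquad 4V-U-Y=V-\sqrt2N_1-N_2 .
\end{gather*}
All five are uncorrelated with $S$. Since $W=V+S+\sqrt2N_1+N_3$, the second has covariance $1-1=0$ with $W$. The third and fourth are independent of $(U,V)$. The fifth has covariance $2-2=0$ with $U$ and $1-1=0$ with $Y$. Again $\Cov(S,W)=1$, and the second part of Corollary~\ref{Cor:rule} applies.
\end{proof}

Together with the parity example, Theorem~\ref{TH:main} shows that neither of the two classes of CI structures contains the other. This holds for every number $n\ge7$ of variables, since independent variables can be added. In particular, a CI rule that is proved for all finite domains need not be sound for Gaussian data.

\noindent\textbf{Remark 1.} Mutual information cannot replace leakage in Eq.\;(\ref{Eq:main}), whatever the constants. Quantize each variable of the counterexample by finer and finer finite partitions into intervals that generate the Borel sets. The quantized distributions are strictly positive. The mutual information between any two disjoint sets of variables converges to its Gaussian value \cite{Pinsker}, which is finite. Each conditional mutual information is a difference of two such terms. Hence the ten conditional mutual informations of C1--C10 tend to zero, while $I(S;W)$ tends to a positive limit.

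\subsection{Extension of Arbitrary Gaussian Vectors}
\label{Sub:extension}

The correlation of $S$ and $W$ in Eq.\;(\ref{Eq:seven}) is only $\rho_*=1/\sqrt{62440}$. The next theorem shows that the obstruction is not limited to weak correlations or to special covariance matrices.

\begin{thm}\label{TH:extension}
\emph{Every regular Gaussian vector $(\xi_1,\dots,\xi_n)$ is a marginal of a regular Gaussian vector $(\xi_1,\dots,\xi_m)$ with the following property. In every discrete model $(X_1,\dots,X_m)$ of the larger vector, the variables $X_1,\dots,X_n$ are mutually independent.}
\end{thm}

\begin{proof}
See Appendix~\ref{App:extension}.
\end{proof}

The proof again enlarges the knowledge set one variable at a time. Each new variable is a weak observation, and a copy of the counterexample forces it to leak nothing in a discrete model. After finitely many steps, the Gaussian correlation that remains is weak enough to be treated in the same way.

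\section{Numerical Verification}
\label{Sec:numerical}

Table~\ref{Tab:cov} gives the covariance matrix of the vector in Eq.\;(\ref{Eq:seven}). The entries that require some calculation are
\begin{align*}
\Cov(U,U)&=1601^2+1+32020=2595222,\\
\Cov(U,W)&=1601\cdot19+1+32020=62440,\\
\Cov(W,B)&=19-1-9\cdot2=0,\\
\Cov(W,K)&=\Cov(W,B)+78.05\cdot4=312.2,\\
\Cov(W,Y)&=19-1+9\cdot2+2\cdot78.05\cdot4=660.4,\\
\Cov(W,W)&=361+1+32020+162\\
&\quad+24367.21+5528.79=62440 .
\end{align*}
Table~\ref{Tab:witness} gives a witness for each statement, together with all the covariances that Lemma~\ref{Lem:witness} requires to vanish. Every expression in its last column equals zero.

\begin{table*}[!t]
\centering
\caption{Covariance Matrix of the Counterexample}
\label{Tab:cov}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c||r|r|r|r|r|r|r|}
\hline
 & $S$ & $V$ & $U$ & $Y$ & $W$ & $B$ & $K$\\\hline\hline
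$S$ & $1$ & $0$ & $1$ & $-1$ & $1$ & $-1$ & $-1$\\\hline
$V$ & $0$ & $1$ & $1601$ & $1$ & $19$ & $1$ & $1$\\\hline
$U$ & $1$ & $1601$ & $2595222$ & $1600$ & $62440$ & $1600$ & $1600$\\\hline
$Y$ & $-1$ & $1$ & $1600$ & $22$ & $660.4$ & $0$ & $8$\\\hline
$W$ & $1$ & $19$ & $62440$ & $660.4$ & $62440$ & $0$ & $312.2$\\\hline
$B$ & $-1$ & $1$ & $1600$ & $0$ & $0$ & $4$ & $4$\\\hline
$K$ & $-1$ & $1$ & $1600$ & $8$ & $312.2$ & $4$ & $8$\\\hline
\end{tabular}
\end{table*}

\begin{table*}[!t]
\centering
\caption{Witnesses for the Ten Statements}
\label{Tab:witness}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|l|l|}
\hline
label & statement & witness $R$ & covariance of $R$ with the indicated variable\\\hline\hline
C1 & $S\ci V$ & $V$ & $S$: $0$\\\hline
C2 & $S\ci U\mid W$ & $U-W$ & $S$: $1-1$;\quad $W$: $62440-62440$\\\hline
C3 & $S\ci W\mid UV$ & $W-U+1582V$ & $S$: $1-1$;\quad $U$: $62440-2595222+1582\cdot1601$;\quad $V$: $19-1601+1582$\\\hline
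C4 & $U\ci Y\mid SV$ & $Y-V+S$ & $U$: $1600-1601+1$;\quad $S$: $-1+1$;\quad $V$: $1-1$\\\hline
C5 & $S\ci V\mid UY$ & $1622V-U-Y$ & $S$: $-1+1$;\quad $U$: $1622\cdot1601-2595222-1600$;\quad $Y$: $1622-1600-22$\\\hline
C6 & $Y\ci B$ & $B$ & $Y$: $0$\\\hline
C7 & $W\ci B$ & $B$ & $W$: $0$\\\hline
C8 & $SUV\ci K\mid B$ & $K-B$ & $S$: $-1+1$;\quad $U$: $1600-1600$;\quad $V$: $1-1$;\quad $B$: $4-4$\\\hline
C9 & $SV\ci Y\mid K$ & $Y-K$ & $S$: $-1+1$;\quad $V$: $1-1$;\quad $K$: $8-8$\\\hline
C10 & $W\ci U\mid K$ & $U-200K$ & $W$: $62440-200\cdot312.2$;\quad $K$: $1600-200\cdot8$\\\hline
\end{tabular}
\end{table*}

\section{Conclusion}
\label{Sec:conclusion}

We have shown that a regular Gaussian CI structure need not have a discrete representation. The obstruction is an inequality between worst-case leakages, obtained by following one extreme value through a path of knowledge sets. It holds on finite domains of any size and fails for Gaussian data. Seven variables suffice in general, and five suffice against strictly positive distributions. We have not determined whether seven is the least possible number. Our argument also does not decide whether every regular Gaussian structure can be represented by variables with countably infinite domains.

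\appendices

\section{Proof of Lemma \ref{Lem:common}}
\label{App:common}

\begin{proof}
By Lemma~\ref{Lem:basic}, the triples in C1--C10 all glue. In this proof, a reference to a statement means its gluing property. By C8, both $(U,K\mid B)$ and $(SV,K\mid B)$ glue.

1) Apply Lemma~\ref{Lem:support} with $A=W$ and $D=U$, using C7, C8 and C10. Every pair $(u,w)$ is possible.

2) By C1, every pair $(s,v)$ is possible. Apply Lemma~\ref{Lem:support} with $A=Y$ and $D=SV$, using C6, C8 and C9. Every triple $(s,v,y)$ is then possible. By C4,
\begin{equation}\label{Eq:ally}
p(s,u,v)>0\ \Longrightarrow\ p(s,u,v,y)>0\ \text{ for all }y.
\end{equation}

Next, let $s$ and $u$ be arbitrary, and choose $w$ such that $(s,w)$ is possible. By 1), $(u,w)$ is possible, so C2 shows that $(s,u)$ is possible. Extending $(s,u)$ by some value of $V$ and using Eq.\;(\ref{Eq:ally}), we see that every triple $(s,u,y)$ is possible.

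Now let $(u,v)$ be possible. Extending it by some value of $S$ and using Eq.\;(\ref{Eq:ally}), we see that $(u,v,y)$ is possible for every $y$. By C5, the possible triples $(s,u,y)$ and $(u,v,y)$ glue to a possible $(s,u,v,y)$.

3) Let $(u,v,w)$ be possible. By 2), $(s,u,v)$ is possible for every $s$. By C3, so is $(s,u,v,w)$.
\end{proof}

\section{Proof of Theorem \ref{TH:leak}}
\label{App:leak}

\begin{proof}
We may assume that $\varepsilon_1,\dots,\varepsilon_5$ are finite. The three conclusions of Lemma~\ref{Lem:common} then hold. This is immediate under assumption (a), and it is the content of the lemma under assumption (b). Hence Lemma~\ref{Lem:edge} applies within $UVY$ and within $UVW$.

Fix values $s,s'$ of $S$ and a value $y$ of $Y$. Every pair $(u,y)$ is possible. Since $U$ has finitely many values, there is a value $u^*$ such that
\begin{equation*}
M:=\Lambda(u^*,y)=\max_u\Lambda(u,y).
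\end{equation*}

\emph{Step 1: from $UY$ to $UVY$.} Let $v$ be any value such that $(u^*,v)$ is possible. Then $(u^*,v,y)$ is possible, and Eq.\;(\ref{Eq:add}) gives
\begin{equation*}
\Lambda(u^*,v,y)\ge M-\varepsilon_5 .
\end{equation*}
It also gives $\Lambda(u,v,y)\le\Lambda(u,y)+\varepsilon_5\le M+\varepsilon_5$ for every possible $(u,v,y)$. By Eq.\;(\ref{Eq:remove}), $\Lambda(v,y)\le M+\varepsilon_5$. Therefore,
\begin{equation}\label{Eq:step1}
\Lambda(u^*,v,y)-\Lambda(v,y)\ge-2\varepsilon_5 .
\end{equation}

\emph{Step 2: from $UVY$ to $UV$.} For $t\in\{s,s'\}$, the value $(t,u^*,v,y)$ is possible. Put
\begin{equation*}
\delta_t=\log\frac{p(y\mid t,u^*,v)}{p(y\mid t,v)} .
\end{equation*}
By part 3) of Lemma~\ref{Lem:basic}, $|\delta_t|\le\varepsilon_4$. The definition of the evidence gives
\begin{align*}
\Lambda(u^*,v,y)-\Lambda(u^*,v)&=\log\frac{p(y\mid s,u^*,v)}{p(y\mid s',u^*,v)}\\
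&=\Lambda(v,y)-\Lambda(v)+\delta_s-\delta_{s'} .
\end{align*}
By Eq.\;(\ref{Eq:add}) with $C=\emptyset$, we have $\Lambda(v)\ge-\varepsilon_1$. Rearranging and using Eq.\;(\ref{Eq:step1}), we obtain
\begin{equation}\label{Eq:step2}
\Lambda(u^*,v)\ge-\eta,\qquad \eta:=\varepsilon_1+2\varepsilon_4+2\varepsilon_5,
\end{equation}
for every $v$ such that $(u^*,v)$ is possible.

\emph{Step 3: from $UV$ to $W$.} Let $w$ be arbitrary. By conclusion 1) of Lemma~\ref{Lem:common}, $(u^*,w)$ is possible. For every $v$ such that $(u^*,v,w)$ is possible, Eqs.\;(\ref{Eq:add}) and (\ref{Eq:step2}) give
\begin{equation*}
\Lambda(u^*,v,w)\ge-\eta-\varepsilon_3 .
\end{equation*}
By Eq.\;(\ref{Eq:remove}), $\Lambda(u^*,w)\ge-\eta-\varepsilon_3$. One more application of Eq.\;(\ref{Eq:add}) gives
\begin{equation*}
\Lambda(w)\ge\Lambda(u^*,w)-\varepsilon_2\ge-\eta-\varepsilon_3-\varepsilon_2 .
\end{equation*}
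Thus $\log p(w\mid s')-\log p(w\mid s)\le\eta+\varepsilon_2+\varepsilon_3$. Since $s$, $s'$ and $w$ were arbitrary, Eq.\;(\ref{Eq:main}) follows.
\end{proof}

\section{Proof of Theorem \ref{TH:extension}}
\label{App:extension}

We may take all Gaussian vectors to be centered. An \emph{extension} of $\xi$ is a regular Gaussian vector with finitely many coordinates that has $\xi$ as a marginal. A vector \emph{forces} a statement if the statement holds in all its discrete models. A discrete model of an extension restricts to a discrete model of the original vector. Hence a forced statement remains forced in every further extension.

\begin{lem}\label{Lem:force}
\emph{Let $\xi$ be a regular Gaussian vector, let $i\ne j$ be indices, and let $L$ be a set of other indices. Some extension of $\xi$ forces $X_i\ci X_j\mid X_L$.}
\end{lem}

\begin{proof}
Let $R_i$ and $R_j$ be the residuals of $\xi_i$ and $\xi_j$ after linear regression on $\xi_L$, scaled to unit variance. After changing the sign of $R_j$ if necessary, their correlation $\rho$ lies in $[0,1)$. It is the absolute partial correlation of $\xi_i$ and $\xi_j$ given $\xi_L$.

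We first describe how new variables are attached. Suppose that a regular Gaussian law is prescribed for $(R_i,R_j,Z)$, where $Z$ is a vector and the first two coordinates have their given law. Realize $Z$ as a linear function of $(R_i,R_j)$ plus a regular Gaussian noise vector independent of $\xi$. Then $(\xi,Z)$ is an extension of $\xi$, and $(R_i,R_j,Z)$ has the prescribed law and is independent of $\xi_L$. Given $\xi_L$, the variables $\xi_i$ and $\xi_j$ are invertible affine functions of $R_i$ and $R_j$, respectively. Consequently, every CI statement of $(R_i,R_j,Z)$ holds for $(\xi_i,\xi_j,Z)$ once $\xi_L$ is added to its conditioning set. We write $X_Z$ for the coordinates of a discrete model that correspond to $Z$.

\emph{Case 1: $\rho=0$.} The statement belongs to the CI structure of $\xi$, so it is already forced.

\emph{Case 2: $\rho=\rho_*$.} The pair $(R_i,R_j)$ has the law of $(S,W/\sqrt{62440})$ in Eq.\;(\ref{Eq:seven}). Attach $Z=(U,V,Y,B,K)$ according to that equation. The extension satisfies C1--C10 with $\xi_i,\xi_j$ in place of $S,W$ and with $\xi_L$ added to every conditioning set. In a discrete model, C1--C10 therefore hold under the conditional distribution given each possible value of $X_L$. Corollary~\ref{Cor:rule} gives $X_i\ci X_j\mid X_L$.

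\emph{Case 3: $0<\rho<\rho_*$.} Attach a single variable $Z$ so that $R_i,Z,R_j$ is a Gaussian Markov chain with successive correlations $\rho_*$ and $\rho/\rho_*$. Both are less than one, so this law is regular. The extension satisfies $\xi_i\ci\xi_j\mid\xi_LZ$. By Case 2, a further extension forces $X_i\ci X_Z\mid X_L$. By Eq.\;(\ref{Eq:contraction}), it also forces $X_i\ci X_j\mid X_L$.

\emph{Case 4: $\rho>\rho_*$.} Write $q(\rho)=\rho^2/(1-\rho^2)$. We use induction, over all $\xi,i,j,L$, on the least integer $r\ge0$ such that
\begin{equation*}
(1-\rho_*^2)^r\,q(\rho)\le q(\rho_*).
\end{equation*}
Cases 1--3 cover $r=0$. For $r\ge1$, attach
\begin{equation*}
Z=\rho_*R_i+\sqrt{1-\rho_*^2}\,N,
\end{equation*}
where $N$ is a new standard Gaussian. We can write $R_j=\rho R_i+\sqrt{1-\rho^2}\,N'$, where $N'$ is a standard Gaussian independent of $(R_i,Z,\xi_L)$. Conditioning on $Z$ reduces the variance of $R_i$ to $1-\rho_*^2$ and leaves that of $N'$ unchanged. The absolute partial correlation $\rho'$ of $\xi_i$ and $\xi_j$ given $(\xi_L,Z)$ therefore satisfies
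\begin{equation*}
q(\rho')=(1-\rho_*^2)\,q(\rho).
\end{equation*}
By the induction hypothesis, some extension of $(\xi,Z)$ forces $X_i\ci X_j\mid X_LX_Z$. By Case 2, a further extension also forces $X_i\ci X_Z\mid X_L$. Eq.\;(\ref{Eq:contraction}) completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH:extension}]
Apply Lemma~\ref{Lem:force} successively for all $1\le j<i\le n$, with $L=\{1,\dots,j-1\}$. The final extension forces all the statements $X_i\ci X_j\mid X_1\cdots X_{j-1}$. By Eq.\;(\ref{Eq:contraction}), it forces $X_i\ci X_1\cdots X_{i-1}$ for every $i\le n$. Hence $X_1,\dots,X_n$ are mutually independent in every discrete model.
\end{proof}

\end{document}
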